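# Multiclass Margin Losses Must Couple All Classes to Beat the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many losses for $k$-class classification are sums of convex terms that each involve only $r$ classes. Pairwise losses and losses trained by uniform negative sampling are of this kind. We prove that every such permutation equivariant, relative margin-based (PERM) loss with $r<k$ has at best a square-root regret bound, for every link function. No smoothness, strict convexity or monotonicity is assumed, and the threshold $r=k$ is exact. In particular, a calibrated PERM hinge loss must couple all $k$ classes at once. We also show that neither the value nor a subgradient of such a hinge loss can be estimated without bias from $k-1$ scores, even adaptively. Finally, we obtain barriers for losses with absolute scores, shared outputs, or several scores per class.

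## 1 Introduction

A classifier for the labels $[k]=\{1,\dots,k\}$ is usually trained by minimizing a convex surrogate of the 01-loss. The guarantee behind this practice is a *regret bound*, which converts excess surrogate risk into excess 01-risk. For the logistic and exponential losses the conversion costs a square root. For the binary hinge loss it is linear (Bartlett et al., 2006).

Wang and Scott (2024) identified the PERM losses as the multiclass counterpart of binary margin losses. A PERM loss has the form
$$\mathcal L_y(\mathbf v)=\psi\big((v_y-v_j)_{j\ne y}\big),$$
where $\mathbf v\in\mathbb R^k$ is the vector of class scores and the *template* $\psi$ is symmetric. Their calibration theorem concerns smooth, strictly convex templates, and so does not reach hinge losses.

The known multiclass hinge losses show a conflict. The loss of Weston and Watkins (1998) compares two classes at a time, so it can be trained by sampling classes, but it is not calibrated. The losses of Lee et al. (2004), Fathony et al. (2016) and Tan and Zhang (2022) have linear regret bounds, but they depend jointly on all the scores. It is natural to look for a template that has both advantages, perhaps by comparing three classes at a time, or a hundred.

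We show that there is none, even if $k-1$ classes are compared at a time. Moreover, such a template cannot attain any rate better than the square root.

### 1.1 Our contributions

Call a loss *$r$-local* if it is a sum of convex terms, each depending on the scores of at most $r$ classes.

• **Theorem 3.1: a square-root barrier for local losses.** A PERM loss that is $(k-1)$-local has at best a square-root regret bound. The same holds for any permutation equivariant loss that is $(k-2)$-local. The bound is non-asymptotic and applies to every link. It implies that no polyhedral loss in either family is calibrated (Corollary 3.2).

• **Propositions 3.3 and 3.4: sharpness.** Both thresholds are exact, and neither equivariance nor convexity can be dropped. For $k\ge 3r$, the constant in the barrier is $O(r^2)$ independently of $k$. This order is attained when $k=3r$.

• **Theorem 4.1: no unbiased sampling.** A convex PERM loss with a linear regret bound has no unbiased estimator, of its value or of a subgradient, that reads at most $k-1$ scores. The estimator may be nonconvex and may choose its scores adaptively.

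• **Theorem 4.2: vector-valued scores.** Giving each class any number of scores does not restore a linear bound. The exponent in the resulting barrier approaches that of the square root exponentially fast in $k-r$.

### 1.2 Background

Let $V$ be a finite-dimensional space of outputs and let $\mathcal L:V\to\mathbb R^k_{\ge0}$ be a loss. For $\mathbf p$ in the probability simplex $\Delta^k$, define the conditional risk, Bayes risk and regret by
$$C_{\mathbf p}(\mathbf v)=\langle\mathbf p,\mathcal L(\mathbf v)\rangle,\qquad H(\mathbf p)=\inf_{\mathbf v}C_{\mathbf p}(\mathbf v),\qquad \operatorname{reg}_{\mathbf p}(\mathbf v)=C_{\mathbf p}(\mathbf v)-H(\mathbf p).$$
A *link* is any map $\operatorname{pred}:V\to[k]$. The *calibration function* of a loss and link is
$$\delta(\varepsilon)=\inf\big\{\operatorname{reg}_{\mathbf p}(\mathbf v):\ \mathbf p\in\Delta^k,\ \mathbf v\in V,\ \max\mathbf p-p_{\operatorname{pred}(\mathbf v)}\ge\varepsilon\big\},\qquad 0<\varepsilon\le1$$
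(Zhang, 2004; Steinwart, 2007). The pair is *calibrated* if, for each fixed $\mathbf p$, the regret is bounded away from zero on $\{\mathbf v:p_{\operatorname{pred}(\mathbf v)}<\max\mathbf p\}$. A loss that is classification-calibrated in the sense of Tewari and Bartlett (2007) is calibrated with some link.

A *regret bound* is a nondecreasing function $\Gamma$ such that
$$R_{01}(\operatorname{pred}\circ f)-R_{01}^*\le\Gamma\big(R_{\mathcal L}(f)-R_{\mathcal L}^*\big)$$
for all distributions and all measurable $f$. Here $R$ denotes risk and $R^*$ its infimum over measurable functions. Distributions with a single feature value show that
$$\delta(\varepsilon)\le A\varepsilon^2\ \text{ for all }\varepsilon\quad\Longrightarrow\quad\Gamma(t)\ge\min\{1,\sqrt{t/A}\}\ \text{ for all }t>0 .$$
Likewise, a linear regret bound exists exactly when $\inf_\varepsilon\delta(\varepsilon)/\varepsilon>0$.

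### 1.3 Related work

• **Square-root lower bounds.** The closest result is that of Frongillo and Waggoner (2021). They prove a square-root lower bound for smooth surrogates that are strongly convex near a decision boundary, and a linear upper bound for calibrated polyhedral surrogates. Mao et al. (2024) obtain the square-root rate for several families of smooth losses under curvature conditions. Such conditions cannot simply be removed, since Cao et al. (2025) construct smooth convex losses with linear bounds. Theorem 3.1 assumes neither smoothness nor curvature. It depends instead on which scores appear together in a term.

• **Multiclass hinge and pairwise losses.** The inconsistency of the Weston–Watkins loss is classical (Zhang, 2004; Tewari and Bartlett, 2007), and Wang and Scott (2020) identify a discrete loss for which it is calibrated. These analyses concern specific pairwise losses, whereas Corollary 3.2 covers all polyhedral templates of every order below $k$. Mohri and Zhong (2026) state a linear bound for a convex pairwise loss. That statement conflicts with Theorem 3.1, as discussed in Remark 3.5.

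• **Negative sampling.** Sampled softmax (Jean et al., 2015) and stochastic negative mining (Reddi et al., 2019) evaluate few scores per example. Lin et al. (2025) prove that sampled estimators of the softmax must be biased. Theorem 4.1 reaches a conclusion of this type for every convex PERM loss with a linear regret bound.

• **Other structural lower bounds.** The convex calibration dimension (Ramaswamy and Agarwal, 2016) limits the number of outputs of a surrogate, but says nothing about how they interact. Our use of symmetry is in the spirit of lower bounds for symmetric linear programs (Yannakakis, 1991).

### 1.4 Notations

We write $\mathbf e_j$ for the basis vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf u_n\in\Delta^k$ for the uniform distribution on $[n]$. The symbols $\preceq$ and $|\cdot|$ act entrywise on vectors, and $(x)_+=\max\{x,0\}$. The operator $\mathbf S_\sigma$ permutes the classes according to $\sigma$, and $\mathbf T_{(i,j)}$ swaps classes $i$ and $j$.

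## 2 Local losses

Our output space is $V=(\mathbb R^a)^k\times\mathbb R^b$. An output $\mathbf v$ consists of a score $v_j\in\mathbb R^a$ for each class and a shared output $v_0\in\mathbb R^b$. Permutations move the scores and fix $v_0$. For $t\in\mathbb R^a$, we write $t\mathbf e_j$ for the output whose $j$-th score is $t$ and whose other entries vanish. The usual setting is $a=1$, $b=0$.

**Definition 2.1.** A loss $\mathcal L:V\to\mathbb R^k_{\ge0}$ is

1. *permutation equivariant* if $\mathcal L(\mathbf S_\sigma\mathbf v)=\mathbf S_\sigma\mathcal L(\mathbf v)$ for all $\sigma$ and $\mathbf v$;
2. *PERM* if, in addition, $V=\mathbb R^k$ and $\mathcal L(\mathbf v+c\mathbf 1)=\mathcal L(\mathbf v)$ for all $c\in\mathbb R$;
3. *$r$-local* if, for each $y$,
$$\mathcal L_y=\sum_{S\subseteq[k],\ |S|\le r}f_{y,S},$$
where $f_{y,S}:V\to\mathbb R$ is convex and depends only on $v_0$ and $(v_j)_{j\in S}$.

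The individual terms need not be symmetric or nonnegative, and $S$ need not contain $y$.

For an equivariant loss, $H$ is concave and symmetric. We call
$$B:=\max_{\mathbf p}H(\mathbf p)=H(\mathbf u_k)$$
the *scale* of the loss. For a convex PERM loss, $B=\psi(\mathbf 0)$.

**Example 2.2 (Pairwise losses).** For convex $\phi\ge0$, the PERM loss $\sum_{j\ne y}\phi(v_y-v_j)$ is $2$-local.

**Example 2.3 (Sampled losses).** Take any convex PERM loss on $r$ classes and apply it to $y$ together with $r-1$ uniformly sampled negatives. The expected loss is PERM and $r$-local. This covers uniformly sampled softmax, pairwise stochastic negative mining, and the sampled version of any PERM hinge loss.

**Example 2.4 (Absolute scores and shared outputs).** Convex one-versus-all losses are equivariant and $1$-local. So is $v_0-v_y-1+\sum_je^{v_j-v_0}$, the cross entropy with a learned normalizer.

## 3 The square-root barrier

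**Theorem 3.1.** *Let $\mathcal L$ be a permutation equivariant, $r$-local loss with scalar scores ($a=1$) and any number of shared outputs. Suppose that either*

1. *$1\le r\le k-2$, in which case set $s=r$; or*
2. *$\mathcal L$ is PERM and $2\le r\le k-1$, in which case set $s=r-1$.*

*Then, for every link and every $\varepsilon\in(0,1]$,*
$$\delta(\varepsilon)\le c_0\,s^2\Big(\frac{k}{k-s}\Big)^4B\,\varepsilon^2 ,$$
*where $c_0$ is an absolute constant.*

The proof, given in Appendices A and B, has three steps. Suppose that many classes are tied for the largest probability.

1. If $\delta(\varepsilon)$ is large, then the conditional risk is nearly flat in a direction that raises one tied score and lowers another.
2. Each local term misses some of the tied classes, so it cannot distinguish this move from raising one score alone. The risk is therefore nearly flat in the latter direction too.
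3. By convexity, the slopes of the losses in a flat direction barely change along a path of such distributions. These slopes must average to zero under every distribution on the path. This forces them to be small, and then the loss cannot break the tie after all.

A loss is *polyhedral* if each component is a maximum of finitely many affine functions.

**Corollary 3.2.** *A polyhedral loss satisfying the hypotheses of Theorem 3.1 is not calibrated with any link.*

For instance, take a calibrated PERM hinge loss for $k-1\ge2$ classes, and use it on $k$ classes by dropping one random negative from each example. The resulting loss is never calibrated.

The exponent in Theorem 3.1 is attained already at $r=2$. Let $\bar v$ be the mean score and put $\pi_j=v_j-\bar v+1/k$. The Brier loss $\|\boldsymbol\pi-\mathbf e_y\|_2^2$ is PERM and $2$-local, with $B\le1$. Its regret is $\|\boldsymbol\pi-\mathbf p\|_2^2$, so $\delta(\varepsilon)\ge\varepsilon^2/2$ for the argmax link. The next two results concern the hypotheses and the constant.

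**Proposition 3.3.** *For every $k\ge3$, each of the following families contains a loss with $\delta(\varepsilon)\ge\varepsilon/k^2$ for a suitable link:*

1. *$k$-local PERM losses;*
2. *$(k-1)$-local equivariant losses on $\mathbb R^k$;*
3. *$2$-local losses that depend only on score differences, without equivariance;*
4. *pairwise PERM losses, without convexity;*
5. *equivariant losses with one output per pair of classes, whose terms are convex and read one output each.*

**Proposition 3.4.** *For $2\le r<k$ there is an equivariant $r$-local loss on $\mathbb R^k$ with $B\le1$, and a link, such that for all sufficiently small $\varepsilon$,*
$$\delta(\varepsilon)\ge\frac1{16}\max\Big\{r,\ \frac{r^2(r-1)}{k-r}\Big\}\,\varepsilon^2 .$$

At $k=3r$ this matches Theorem 3.1 up to an absolute constant.

**Remark 3.5.** Mohri and Zhong (2026, Theorem 4.4) state a linear bound for the loss obtained by summing a convex "linear-core" function over pairwise margins. By Theorem 3.1, no loss of this form has a linear bound over all measurable functions when $k\ge3$. Their binary result is unaffected.

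One instance can be checked directly. Let $\phi(z)=2-z$ for $z\le1$ and $\phi(z)=e^{1-z}$ for $z\ge1$. Take $\mathbf p=(\frac25+\varepsilon,\frac25-\varepsilon,\frac15)$. For small $|\varepsilon|$, the pairwise risk is minimized at
$$v_1-v_3=1+\log\frac{2+5\varepsilon}{1-10\varepsilon},\qquad v_2-v_3=1+\log\frac{2-5\varepsilon}{1+10\varepsilon}.$$
Thus $H(\mathbf p)$ is a smooth even function of $\varepsilon$ near zero, and Lemma A.1 gives $\delta(\varepsilon)=O(\varepsilon^2)$.

## 4 Unbiased estimators and vector-valued scores

We now examine two ways of trying to escape Theorem 3.1. The first is to keep a loss that couples all classes, and to estimate it by something other than a random convex term.

A *partial estimator* is a randomized algorithm that receives $y$ and queries entries of $\mathbf v\in\mathbb R^k$ one at a time, possibly adaptively. It makes at most $k-1$ queries, and its output is integrable for every input.

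**Theorem 4.1.** *Let $k\ge3$ and let $\mathcal L$ be a convex PERM loss. Suppose that the expected output of some partial estimator either equals $\mathcal L_y(\mathbf v)$ for all $(y,\mathbf v)$, or belongs to $\partial\mathcal L_y(\mathbf v)$ for all $(y,\mathbf v)$. Then, for every link, $\delta(\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$. In particular, if $\mathcal L$ is polyhedral, then it is not calibrated.*

The second way is to give each class several scores.

**Theorem 4.2.** *Let $1\le r\le k-2$, and let $\mathcal L$ be an equivariant $r$-local loss with arbitrary $a$ and $b$. Then, for every link and every $\varepsilon\in(0,1]$,*
$$\delta(\varepsilon)\le c_k\,B\,\varepsilon^{\,2-2^{-(k-r-1)}},$$
*where $c_k$ depends only on $k$.*

The exponent is always at least $3/2$. Hence no number of outputs attached to single classes gives a linear bound, although one output per pair of classes does (Proposition 3.3).

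## 5 Discussion and Future Directions

We have shown that, for convex PERM losses, any improvement on the square-root rate requires a term that couples all classes. The inconsistency of the Weston–Watkins loss is the case $r=2$ of this fact. The results concern worst-case regret bounds, and they leave room for faster rates under noise conditions.

• **The constant for large $k$.** For $k\ge3r$, the best normalized coefficient of $\varepsilon^2$ among equivariant $r$-local losses lies between the orders $r+r^3/k$ and $r^2$. We have not determined it when $k\gg r$, or within the smaller class of PERM losses.

• **Exponents in Section 4.** We do not know whether the exponent in Theorem 4.2 is optimal, or how far $o(\varepsilon)$ can be improved in Theorem 4.1.

• **Breaking the symmetry.** Label trees and fixed nonuniform proposal distributions give losses that are not equivariant. Proposition 3.3 shows that asymmetric losses can avoid the barrier. It would be useful to know how much asymmetry is needed.

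## Appendix A. Properties of near-minimizers

Throughout this appendix, $\mathcal L$ is convex and equivariant, and $a,b$ are arbitrary. We use two consequences repeatedly. A permutation that fixes $\mathbf p$ preserves $\operatorname{reg}_{\mathbf p}$. Averaging an output over such permutations does not increase its regret.

For $\mathbf p\in\Delta^k$ with $p_1=p_2\ge\varepsilon$, put
$$\mathbf p^\pm=\mathbf p\pm\varepsilon(\mathbf e_1-\mathbf e_2),\qquad G(\mathbf p,\varepsilon)=H(\mathbf p)-H(\mathbf p^+)=H(\mathbf p)-H(\mathbf p^-)\ge0 .$$
The first lemma is a standard symmetrization, as in Bartlett et al. (2006) and Ávila Pires and Szepesvári (2016).

**Lemma A.1.** *For every link, $\delta(\varepsilon)\le B$. If $p_1=p_2=\max\mathbf p\ge\varepsilon$, then $\delta(\varepsilon)\le G(\mathbf p,\varepsilon)$.*

*Proof.* Let $\eta>0$. Averaging a near-minimizer for $\mathbf u_k$ over all permutations gives $\mathbf v$ with $\mathcal L_y(\mathbf v)\le B+\eta$ for all $y$. Testing against $\mathbf e_y$ with $y\ne\operatorname{pred}(\mathbf v)$ gives $\delta(\varepsilon)\le B+\eta$.

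For the second claim, choose $\mathbf v$ with $v_1=v_2$ and $\operatorname{reg}_{\mathbf p}(\mathbf v)\le\eta$. Then $\mathcal L_1(\mathbf v)=\mathcal L_2(\mathbf v)$, so $\operatorname{reg}_{\mathbf p^\pm}(\mathbf v)\le G(\mathbf p,\varepsilon)+\eta$. Every class other than $1$ is at least $\varepsilon$ below the maximum under $\mathbf p^+$, and the same holds for class $1$ under $\mathbf p^-$. Let $\eta\to0$ in both claims. ∎

The next lemma says that the loss is almost affine on near-minimizers.

**Lemma A.2.** *If $\sum_ic_i=0$ and $\sum_ic_i\mathbf w_i=\mathbf 0$, then for every $\mathbf p$,*
$$\Big\langle\mathbf p,\Big|\sum_ic_i\mathcal L(\mathbf w_i)\Big|\Big\rangle\le\sum_i|c_i|\operatorname{reg}_{\mathbf p}(\mathbf w_i).$$

*Proof.* Assume that some $c_i\neq0$. The positive and negative coefficients have the same total weight $c$ and the same barycenter $\bar{\mathbf w}$. By convexity, the vectors
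$$\sum_{c_i>0}c_i\mathcal L(\mathbf w_i)-c\mathcal L(\bar{\mathbf w})\qquad\text{and}\qquad\sum_{c_i<0}|c_i|\mathcal L(\mathbf w_i)-c\mathcal L(\bar{\mathbf w})$$
are nonnegative. The absolute value of their difference is therefore at most their sum. Take the inner product with $\mathbf p$ and use $C_{\mathbf p}(\bar{\mathbf w})\ge H(\mathbf p)$. ∎

**Lemma A.3.** *If $p_1=p_2\ge2\varepsilon$ and $0<\eta<G(\mathbf p,\varepsilon)$, then some $\mathbf w$ satisfies*
$$\operatorname{reg}_{\mathbf p}(\mathbf w)\le\eta,\qquad \mathcal L_2(\mathbf w)-\mathcal L_1(\mathbf w)\ge\frac{\eta}{2\varepsilon}.$$

*Proof.* Choose $\mathbf w'$ with $C_{\mathbf p^+}(\mathbf w')\le H(\mathbf p)-\eta$, and let $c=\operatorname{reg}_{\mathbf p}(\mathbf w')$. Then
$$\varepsilon\big(\mathcal L_2(\mathbf w')-\mathcal L_1(\mathbf w')\big)\ge c+\eta.$$
Set $\lambda=\eta/(c+\eta)$, so that $\lambda c<\eta$. Choose $\mathbf v$ with $v_1=v_2$ and $\operatorname{reg}_{\mathbf p}(\mathbf v)\le\eta-\lambda c$. Put
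$$\mathbf w=\lambda\mathbf w'+(1-\lambda)\mathbf v,\qquad\boldsymbol\zeta=\lambda\mathcal L(\mathbf w')+(1-\lambda)\mathcal L(\mathbf v)-\mathcal L(\mathbf w)\succeq\mathbf 0 .$$
We have $\operatorname{reg}_{\mathbf p}(\mathbf w)+\langle\mathbf p,\boldsymbol\zeta\rangle=\lambda c+(1-\lambda)\operatorname{reg}_{\mathbf p}(\mathbf v)\le\eta$. This proves the first claim and gives $\zeta_2\le\eta/p_2\le\eta/(2\varepsilon)$. Finally, $\mathcal L_2(\mathbf w)-\mathcal L_1(\mathbf w)\ge\eta/\varepsilon-\zeta_2$. ∎

Locality enters only through the following lemma. Its proof gives each term its own reweighting of a common distribution, much as in the relaxations of Sherali and Adams (1990).

**Lemma A.4.** *Let $\mathcal L$ be $r$-local. Set $s=r$, or, if $\mathcal L$ is PERM and $r\ge2$, optionally $s=r-1$. Let $s<m\le k$ and $p_1=\dots=p_m$. Given $\mathbf w\in V$, put*
$$\gamma=\frac{m-s}{m-1},\qquad t=\gamma\,\frac{w_1-w_2}{2}.$$
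*Then some $\mathbf x\in V$ satisfies $\operatorname{reg}_{\mathbf p}(\mathbf x+t\mathbf e_1)+\operatorname{reg}_{\mathbf p}(\mathbf x-t\mathbf e_1)\le2\operatorname{reg}_{\mathbf p}(\mathbf w)$.*

*Proof.* Let $d=(w_1-w_2)/2$ and $\bar{\mathbf w}=(\mathbf w+\mathbf T_{(1,2)}\mathbf w)/2$. Draw $J$ uniformly from $\{2,\dots,m\}$, and draw an independent uniform sign $\xi$. The random output
$$\mathbf W=\mathbf T_{(2,J)}\bar{\mathbf w}+\xi\,d\,(\mathbf e_1-\mathbf e_J)$$
is a permutation of $\mathbf w$ within $[m]$, so $C_{\mathbf p}(\mathbf W)=C_{\mathbf p}(\mathbf w)$. Set $\mathbf x=\mathbb E\mathbf W$. It suffices to prove, for each term $f=f_{y,S}$, that
$$f(\mathbf x+t\mathbf e_1)+f(\mathbf x-t\mathbf e_1)\le2\,\mathbb Ef(\mathbf W).\tag{1}$$

For any $\varphi:\{2,\dots,m\}\to[0,1]$, the variables $1\pm\xi\varphi(J)$ are probability densities. Apply Jensen's inequality under each density and add. This gives
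$$f(\mathbf x+\mathbf z)+f(\mathbf x-\mathbf z)\le2\,\mathbb Ef(\mathbf W),\qquad \mathbf z=d\;\mathbb E\big[\varphi(J)(\mathbf e_1-\mathbf e_J)\big].\tag{2}$$
We choose $\varphi$ according to $S$.

*Case 1: $1\notin S$.* Take $\varphi=0$. Then $\mathbf z$ and $t\mathbf e_1$ agree on $S$, so (2) gives (1).

*Case 2: $1\in S$ and $|S\cap[m]|\le s$.* Here $\Pr(J\notin S)\ge\gamma$. Take $\varphi(j)=\gamma/\Pr(J\notin S)$ for $j\notin S$, and $\varphi(j)=0$ otherwise. Again $\mathbf z$ and $t\mathbf e_1$ agree on $S$.

*Case 3: $1\in S$ and $|S\cap[m]|>s$.* Then $\mathcal L$ is PERM and $S\subseteq[m]$. Take $\varphi=\gamma(m-1)/m$, so that $\mathbf z$ agrees on $S$ with $t\mathbf e_1-(t/m)\mathbf 1$.

The terms of $\mathcal L_y$ are convex, and their sum is constant along lines parallel to $\mathbf 1$. Hence each term is affine along these lines. Its slope is the same on all of them, because the asymptotic slope of a finite convex function in a given direction does not depend on the base point (Rockafellar, 1970, Theorem 8.5). The shifts by $\pm(t/m)\mathbf 1$ therefore cancel in (2), which gives (1). ∎

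The following proposition combines these lemmas.

**Proposition A.5.** *Let $\mathcal L,s,m,\gamma$ be as in Lemma A.4. Suppose that $p_1=\dots=p_m\ge2\varepsilon$ and $0<\eta<G(\mathbf p,\varepsilon)$. Then there are $\mathbf x\in V$ and $t\in\mathbb R^a$ such that $\mathbf x^\pm=\mathbf x\pm t\mathbf e_1$ and $\mathbf D=\mathcal L(\mathbf x^+)-\mathcal L(\mathbf x^-)$ satisfy*
$$\operatorname{reg}_{\mathbf p}(\mathbf x^+)+\operatorname{reg}_{\mathbf p}(\mathbf x^-)\le2\eta,\tag{3}$$
$$D_2-D_1\ge\frac{\gamma\eta}{2\varepsilon}-\frac{3\eta}{p_1}.\tag{4}$$

*Proof.* Take $\mathbf w$ from Lemma A.3 and $\mathbf x,t$ from Lemma A.4. Then (3) holds. With $\mathbf T=\mathbf T_{(1,2)}$, we have
$$\gamma(\mathbf w-\mathbf T\mathbf w)=(\mathbf x^+-\mathbf x^-)-(\mathbf T\mathbf x^+-\mathbf T\mathbf x^-).$$
By Lemma A.2, the vector $\boldsymbol\zeta=\gamma(\mathcal L(\mathbf w)-\mathbf T\mathcal L(\mathbf w))-(\mathbf D-\mathbf T\mathbf D)$ satisfies $\langle\mathbf p,|\boldsymbol\zeta|\rangle\le2\gamma\eta+4\eta\le6\eta$. Moreover,
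$$\zeta_2=-\zeta_1=\gamma\big(\mathcal L_2(\mathbf w)-\mathcal L_1(\mathbf w)\big)-(D_2-D_1).$$
Thus $|\zeta_2|\le3\eta/p_1$, and (4) follows. ∎

## Appendix B. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Fix integers $s<m<M\le\min\{k,2m\}$, and set
$$\gamma=\frac{m-s}{m-1}\le1,\qquad\rho=\frac m{M-m}\ge1,\qquad\kappa=\frac{\rho M}{\gamma}\ge M .$$
We prove
$$\delta(\varepsilon)\le(288\kappa)^2B\varepsilon^2\tag{5}$$
and choose $m,M$ at the end. Since $\delta(\varepsilon)\le B$, we may assume $288\kappa\varepsilon\le1$. We may also assume $\delta(\varepsilon)>0$. Fix $0<\eta<\delta(\varepsilon)$, so that $\eta<B$, and let $N=\lfloor1/(288\kappa\varepsilon)\rfloor\ge1$.

**Step 1: a common flat direction.** Let $\mathbf q=\mathbf u_m-\mathbf u_M$ and
$$\mathbf p^i=\mathbf u_M+\frac{i}{2N}\,\mathbf q,\qquad i=0,\dots,N.$$
These distributions satisfy $\frac12\mathbf u_M\preceq\mathbf p^i\preceq\frac32\mathbf u_M$. Their first $m$ entries are equal, maximal, and at least $1/M\ge2\varepsilon$. By Lemma A.1, $\eta<G(\mathbf p^i,\varepsilon)$. Proposition A.5 therefore supplies $\mathbf x_i$ and a scalar $t_i$ for each $i$.

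Let $i_*$ minimize $|t_i|$ and set $t=t_{i_*}$. The left side of (3) is an even convex function of $t$. Hence, for every $i$, (3) holds at $\mathbf p^i$ for the points $\mathbf x_i^\pm=\mathbf x_i\pm t\mathbf e_1$. Define
$$\mathbf D^i=\mathcal L(\mathbf x_i^+)-\mathcal L(\mathbf x_i^-),\qquad\mathbf Z^i=\mathcal L(\mathbf x_i^+)+\mathcal L(\mathbf x_i^-)\succeq\mathbf 0.$$
From (3),
$$|\langle\mathbf p^i,\mathbf D^i\rangle|\le2\eta,\qquad\langle\mathbf p^i,\mathbf Z^i\rangle\le2H(\mathbf p^i)+2\eta\le4B.\tag{6}$$
From (4) at $i_*$,
$$\frac{D^{i_*}_2-D^{i_*}_1}{M}\ge\frac{\gamma\eta}{2M\varepsilon}-3\eta.\tag{7}$$

**Step 2: the vectors $\mathbf D^i$ are close to each other.** Write $\|\boldsymbol\zeta\|=\langle\mathbf u_M,|\boldsymbol\zeta|\rangle$. Let $\bar{\mathbf p}$ be the midpoint of $\mathbf p^i$ and $\mathbf p^{i+1}$. Apply Lemma A.2 at $\bar{\mathbf p}$ to the relation $\mathbf x_i^+-\mathbf x_i^-=\mathbf x_{i+1}^+-\mathbf x_{i+1}^-$. Using the concavity of $H$ and (6), we obtain
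$$\tfrac12\|\mathbf D^i-\mathbf D^{i+1}\|\le\langle\bar{\mathbf p},\mathbf Z^i+\mathbf Z^{i+1}\rangle-4H(\bar{\mathbf p})\le4\eta+\frac{\langle\mathbf q,\mathbf Z^i-\mathbf Z^{i+1}\rangle}{4N}.$$
The last term telescopes. Since $\mathbf q\preceq\mathbf p^0$ and $-\mathbf q\preceq2\mathbf p^N$, (6) gives $\langle\mathbf q,\mathbf Z^0-\mathbf Z^N\rangle\le12B$. Therefore
$$\sum_{i=0}^{N-1}\|\mathbf D^i-\mathbf D^{i+1}\|\le8N\eta+\frac{6B}{N}.\tag{8}$$

**Step 3: they are almost symmetric.** Let $\sigma$ permute $\{2,\dots,M\}$ and fix the other classes. Then $\mathbf S_\sigma$ fixes both $\mathbf p^0$ and $\mathbf x_0^+-\mathbf x_0^-$. Lemma A.2 gives $\|\mathbf D^0-\mathbf S_\sigma\mathbf D^0\|\le4\eta$.

Let $\bar{\mathbf D}$ be the average of $\mathbf S_\sigma\mathbf D^0$ over these permutations. Its entries $2,\dots,M$ are equal. Put $\alpha=\bar D_2-\bar D_1$. By (8),
$$\|\mathbf D^i-\bar{\mathbf D}\|\le E:=12N\eta+\frac{6B}N\qquad\text{for all }i.\tag{9}$$

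**Step 4: they barely distinguish classes $1$ and $2$.** We have $\langle\mathbf p^0,\bar{\mathbf D}\rangle=\langle\mathbf p^0,\mathbf D^0\rangle$. By (6) and (9),
$$\frac{|\alpha|}{2\rho M}=|\langle\mathbf p^0-\mathbf p^N,\bar{\mathbf D}\rangle|\le4\eta+\tfrac32E\le2E.$$
Using (9) once more,
$$\frac{D_2^{i_*}-D_1^{i_*}}M\le\frac{|\alpha|}M+E\le5\rho E .$$
Combining this with (7) gives $\gamma\eta/(2M\varepsilon)\le6\rho E$, that is,
$$\frac{\eta}{2\kappa\varepsilon}\le72N\eta+\frac{36B}{N}.$$
Our choice of $N$ ensures $72N\le1/(4\kappa\varepsilon)$ and $1/N\le576\kappa\varepsilon$. Hence $\eta\le4\cdot36\cdot576\,\kappa^2B\varepsilon^2=(288\kappa)^2B\varepsilon^2$. Letting $\eta\uparrow\delta(\varepsilon)$ proves (5).

**Step 5: choice of $m$ and $M$.** If $k\ge3s$, take $m=2s$ and $M=3s$, which gives $\kappa\le12s$.

Otherwise let $n=k-s\ge2$, and take $M=k$ and $m=s+\lceil n/2\rceil$. Then $(M-m)(m-s)\ge2n^2/9$, so $\kappa\le9k^3/(2n^2)$.

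In both cases $\kappa\le14s\,k^2/(k-s)^2$. The theorem follows with $c_0=(14\cdot288)^2$. ∎

*Proof of Corollary 3.2.* We recall the argument of Frongillo and Waggoner (2021, Theorem 1). For a polyhedral loss, $\Delta^k$ is a union of finitely many polytopes on which both $H(\mathbf p)$ and $\max\mathbf p$ are affine. Calibration at their finitely many vertices gives $c>0$ such that
$$\operatorname{reg}_{\mathbf p}(\mathbf v)\ge c\,\big(\max\mathbf p-p_{\operatorname{pred}(\mathbf v)}\big)$$
for every vertex $\mathbf p$ and every $\mathbf v$. Both sides are affine in $\mathbf p$ on each polytope, so the inequality holds everywhere. Thus $\delta(\varepsilon)\ge c\varepsilon$, contradicting Theorem 3.1. ∎

## Appendix C. Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* Items 1–3 reparametrize the loss of Lee et al. (2004). On the hyperplane $\sum_j\pi_j=1$, let $\ell_y(\boldsymbol\pi)=\sum_{j\ne y}(\pi_j)_+$. Its conditional risk is
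$$\sum_j(1-p_j)(\pi_j)_+\ge1-\max\mathbf p+\sum_j(\max\mathbf p-p_j)(\pi_j)_+ .$$
The minimum $1-\max\mathbf p$ is attained at $\mathbf e_{y_*}$, for a most likely class $y_*$. The largest entry of $\boldsymbol\pi$ is at least $1/k$. Hence the link $\arg\max\boldsymbol\pi$ gives $\delta(\varepsilon)\ge\varepsilon/k$.

1. Take $\pi_j=v_j-\bar v+1/k$.
2. Let $\boldsymbol\pi^{(i)}$ be $\mathbf v$ with its $i$-th entry replaced by $1-\sum_{j\ne i}v_j$. Take $\mathcal L=\frac1k\sum_i\ell(\boldsymbol\pi^{(i)})$. The $i$-th term does not depend on $v_i$, and all terms are minimized at $\mathbf v=\mathbf e_{y_*}$. The link $\arg\max\boldsymbol\pi^{(k)}$ gives $\delta(\varepsilon)\ge\varepsilon/k^2$.
3. Take $\pi_j=v_j-v_{j+1}+1/k$, with cyclic indices. This map is onto the hyperplane.

The last two examples are standard. For the first of them, see also Awasthi et al. (2022).

4. Take $\mathcal L_y=\sum_{j\ne y}\min\{1,(1-v_y+v_j)_+\}$ with the argmax link. Each pair $\{i,j\}$ contributes at least $\min\{p_i,p_j\}$ to the risk, with simultaneous equality for well-separated, correctly ordered scores. If $v_y\ge v_{y_*}$, the pair $\{y,y_*\}$ contributes at least $p_{y_*}$. Thus $\delta(\varepsilon)\ge\varepsilon$.
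5. Take outputs $v_{ij}=-v_{ji}$, permuted through both indices, and $\mathcal L_y=\sum_{j\ne y}(1-v_{yj})_+$. Let $i$ beat $j$ when $v_{ij}>0$, breaking ties arbitrarily. The regret is a sum over pairs, and a pair in which $i$ beats $j$ contributes at least $(p_j-p_i)_+$. Predict a class with the most wins. If it is not $y_*$, it beats $y_*$ either directly or through one intermediate class. Thus $\delta(\varepsilon)\ge\varepsilon$. ∎

*Proof of Proposition 3.4.* Let $F(\mathbf v)=\frac\lambda2\|\mathbf v\|_2^2+\frac\beta2(\sum_jv_j)^2$, where
$$(\lambda,\beta)=\Big(\frac4r,\,0\Big)\qquad\text{or}\qquad(\lambda,\beta)=\Big(\frac{4(k-r)}{r^2(r-1)},\,\frac4{r^2}\Big).$$
Write $v(S)=\sum_{j\in S}v_j$. With the first choice, $F$ is separable. With the second, it is a positive multiple of $\sum_{|S|=r}v(S)^2$. In both cases $\lambda/r+\beta\ge4/r^2$. It suffices to obtain $\delta(\varepsilon)\ge\varepsilon^2/(4\lambda)$ for each choice.

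Put $\omega_j=j-j^2/(4r)$ and define the polytope
$$\mathcal K=\{\mathbf v\succeq\mathbf 0:\ v(S)\le\omega_{|S|}\text{ for all }1\le|S|\le r\}.$$
Let $P(\mathbf v)$ be the sum of the violations of these inequalities, including $\mathbf v\succeq\mathbf 0$. For $A\ge1$, define
$$\mathcal L_y(\mathbf v)=1-v_y+F(\mathbf v)+A\,P(\mathbf v).$$
This loss is nonnegative, equivariant and $r$-local, and $B\le\mathcal L_1(\mathbf 0)=1$.

By Hoffman (1952), the distance from $\mathbf v$ to $\mathcal K$ is at most a constant times $P(\mathbf v)$. The convex function $F(\mathbf v)-v_y$ has bounded gradient on $\mathcal K$. Hence, for large $A$, Euclidean projection onto $\mathcal K$ does not increase any $\mathcal L_y$. Fix such an $A$, and let the link select a largest entry of the projection.

Suppose that $\operatorname{pred}(\mathbf v)=y$ and, after relabeling, that $p_1\ge p_y+\varepsilon$. Let $\mathbf w$ minimize $C_{\mathbf p}$ on $\mathcal K_y=\{\mathbf x\in\mathcal K:x_y=\max\mathbf x\}$. Then $C_{\mathbf p}(\mathbf v)\ge C_{\mathbf p}(\mathbf w)$. We check that $\mathbf w$ can move in the direction $\mathbf e_1-\mathbf e_y$ inside $\mathcal K$.

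- *Constraints with $|S|=r$.* The set $\mathcal K_y$ is closed under scaling by $[0,1]$, so optimality gives $2F(\mathbf w)\le\langle\mathbf p,\mathbf w\rangle\le1$. Also $2F(\mathbf w)\ge(\lambda/r+\beta)\,w(S)^2$. Thus $w(S)\le r/2=\omega_r-r/4$.
- *Constraints with $|S|=j<r$.* Only sets with $1\in S$ and $y\notin S$ matter. For these, $w(S)+w_y\le\omega_{j+1}$ and $w(S)-w_y\le w(S)-w_1\le\omega_{j-1}$. Averaging gives $w(S)\le\omega_j-1/(4r)$.
- *Nonnegativity.* Choose $c>0$, depending only on $k$ and $r$, such that $c\mathbf 1\in\mathcal K$ and $F(c\mathbf 1)\le c/2$. Then $1-w_y\le C_{\mathbf p}(\mathbf w)\le C_{\mathbf p}(c\mathbf 1)\le1-c/2$, so $w_y\ge c/2$.

Let $t=\varepsilon/(2\lambda)$. If $t\le\min\{c/2,1/(4r)\}$, then $\mathbf w+t(\mathbf e_1-\mathbf e_y)\in\mathcal K$. The move changes $C_{\mathbf p}$ by
$$-t(p_1-p_y)+\lambda t(w_1-w_y)+\lambda t^2\le-\frac{\varepsilon^2}{4\lambda}.$$
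Therefore $\operatorname{reg}_{\mathbf p}(\mathbf v)\ge\varepsilon^2/(4\lambda)$. ∎

## Appendix D. Proof of Theorem 4.1

Suppose that $\limsup_{\varepsilon\to0}\delta(\varepsilon)/\varepsilon>c>0$. Let $F=C_{\mathbf u_k}$ and $V_0=\{\mathbf v:\sum_jv_j=0\}$. We show that the set of minimizers of $F$ has a facet whose normal has no zero entry, and that a partial estimator rules this out. We use the fact that the differences of the permutations of a nonconstant vector span the sum-zero subspace.

**Step 1: an extremal minimizer.** Put $\mathbf q=\mathbf u_{k-1}-\mathbf u_k$ and $\mathbf p^n=\mathbf u_k+\mathbf q/n$ for $n\ge2$. Choose $\varepsilon_n\le1/(2kn^2)$ with $\delta(\varepsilon_n)>c\varepsilon_n$. Lemmas A.1 and A.3, with $\eta=c\varepsilon_n$, give $\mathbf w^n\in V_0$ such that
$$\operatorname{reg}_{\mathbf p^n}(\mathbf w^n)\le c/n^2,\qquad\mathcal L_2(\mathbf w^n)-\mathcal L_1(\mathbf w^n)\ge c/2.\tag{10}$$

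The sublevel sets of $F$ in $V_0$ are bounded. Otherwise the recession cone of $F|_{V_0}$ contains a nonzero vector and all its permutations. These sum to zero and span $V_0$, so the cone is $V_0$ and $F$ is constant. Each $\mathcal L_y$ is then affine and nonnegative, hence constant. Equivariance makes the constants equal, contradicting (10).

Let $\mathcal K$ be the compact convex set of minimizers of $F$ in $V_0$. Since $\mathbf u_k\preceq2\mathbf p^n$, we have $F(\mathbf w^n)\le2(B+c)$. So a subsequence of $\mathbf w^n$ converges to some $\mathbf w$. For every $\mathbf v\in\mathcal K$, (10) gives
$$F(\mathbf w^n)-F(\mathbf v)+\tfrac1n\langle\mathbf q,\mathcal L(\mathbf w^n)-\mathcal L(\mathbf v)\rangle\le c/n^2 .$$
Passing to the limit shows that $\mathbf w\in\mathcal K$. Dropping the nonnegative term $F(\mathbf w^n)-F(\mathbf v)$ and multiplying by $n$ shows that $\mathbf w$ minimizes $\langle\mathbf q,\mathcal L(\cdot)\rangle$ on $\mathcal K$. Also $\mathcal L_1(\mathbf w)\ne\mathcal L_2(\mathbf w)$, so $w_1\ne w_2$.

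**Step 2: a facet.** The set $\mathcal K$ contains all permutations of $\mathbf w$. It therefore contains $\mathbf 0$ and has nonempty interior in $V_0$. On $\mathcal K$, the convex functions $\mathcal L_y$ have constant sum, so they are affine. Write $\mathcal L(\mathbf v)=\mathcal L(\mathbf 0)+\mathbf A\mathbf v$ on $\mathcal K$, where $\mathbf A:V_0\to\mathbb R^k$ is linear and commutes with permutations.

The vector $\mathbf A(\mathbf e_1-\mathbf e_2)$ changes sign under $\mathbf T_{(1,2)}$, so it equals $\alpha(\mathbf e_1-\mathbf e_2)$ for some $\alpha$. By symmetry, $\mathbf A\mathbf v=\alpha\mathbf v$ on $V_0$. Since $\mathcal L_1(\mathbf w)\ne\mathcal L_2(\mathbf w)$, we have $\alpha\ne0$.

It follows that $\langle\mathbf q,\mathcal L(\mathbf v)\rangle=-\alpha v_k/(k-1)$ on $\mathcal K$. Hence $\{v_k=w_k\}$ is a supporting hyperplane of $\mathcal K$ in $V_0$. The corresponding face contains all permutations of the first $k-1$ entries of $\mathbf w$. As $w_1\ne w_2$, this face has dimension $k-2$, so it is a facet.

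Let $\mathbf z$ be a relative interior point of the facet. Near $\mathbf z$, the full set of minimizers $\mathcal K+\mathbb R\mathbf 1$ coincides with a half-space
$$\{\mathbf v:\langle\boldsymbol\nu,\mathbf v-\mathbf z\rangle\le0\},\qquad\boldsymbol\nu=\pm(\mathbf e_k-\mathbf 1/k).$$
No entry of $\boldsymbol\nu$ is zero.

**Step 3: an alternating sum.** We finish with a continuous version of the parity argument for decision trees (Rivest and Vuillemin, 1976). For $I\subseteq[k]$ and small $h>0$, let
$$\mathbf v^I=\mathbf z+\frac{h\,\boldsymbol\nu}{2\|\boldsymbol\nu\|_2^2}-\sum_{i\in I}\frac h{\nu_i}\mathbf e_i .$$
Then $\langle\boldsymbol\nu,\mathbf v^I-\mathbf z\rangle=h(\frac12-|I|)$. Thus $\mathbf v^\emptyset$ does not minimize $F$, while every other $\mathbf v^I$ lies in the interior of the set of minimizers.

Let $g(\mathbf v)$ be the expected output of the estimator, averaged over $y$. Split this expectation according to the set $S\subsetneq[k]$ of scores that are read. For a fixed random seed, a run that reads exactly $S$ is unchanged when the other scores change. The part of $g$ belonging to $S$ therefore depends only on $(v_j)_{j\in S}$. Each part ignores some coordinate, and so
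$$\sum_{I\subseteq[k]}(-1)^{|I|}g(\mathbf v^I)=0.$$

If $g=F$, this gives $F(\mathbf v^\emptyset)=\min F$. If instead $g(\mathbf v)\in\partial F(\mathbf v)$ for all $\mathbf v$, then $g(\mathbf v^I)=\mathbf 0$ for $I\ne\emptyset$, and so $g(\mathbf v^\emptyset)=\mathbf 0$. In both cases $\mathbf v^\emptyset$ minimizes $F$, a contradiction.

The claim about polyhedral losses follows as in Corollary 3.2. ∎

## Appendix E. Proof of Theorem 4.2

When $a>1$, the vectors $t_i$ in Appendix B need not be parallel, so there is no common flat direction. We replace that argument by an induction on the number of tied classes. Let $\mathcal P_m$ be the set of distributions with $p_1=\dots=p_m=\max\mathbf p$.

**Lemma E.1.** *Let $r<m<k$, $0<\varepsilon\le(24k^2)^{-2}$ and $\mathbf p'\in\mathcal P_{m+1}$. Then some $\mathbf p\in\mathcal P_m$ satisfies*
$$G(\mathbf p,\varepsilon)\le2320\,k^4\,\varepsilon\,G(\mathbf p',\sqrt\varepsilon).$$

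*Proof.* Put $g=G(\mathbf p',\sqrt\varepsilon)$. Let $\Pi\subseteq\Delta^k$ be the convex hull of the points $\mathbf p'+\sqrt\varepsilon(\mathbf e_i-\mathbf e_j)$ with distinct $i,j\le m+1$. Equivalently, $\Pi$ consists of the points $\mathbf p'+\mathbf z$ with $\mathbf z$ supported on $[m+1]$, $\sum_jz_j=0$ and $\|\mathbf z\|_1\le2\sqrt\varepsilon$. By concavity and symmetry,
$$H(\mathbf p')-g\le H\le H(\mathbf p')\qquad\text{on }\Pi.\tag{11}$$

**Step 1: choice of $\mathbf p$.** Let $\mathbf q=\mathbf u_m-\mathbf e_{m+1}$, $h=8k^2\varepsilon$ and $N=\lfloor\sqrt\varepsilon/(3h)\rfloor\ge1$. The sequence $H_i=H(\mathbf p'+ih\mathbf q)$, $0\le i\le2N$, is concave and obeys (11). Hence
$$\sum_{i=1}^N(2H_i-H_{i-1}-H_{i+1})\le H_N-H_{N+1}\le\frac{H_N-H_{2N}}N\le\frac gN .$$
Choose $i\in[N]$ for which the summand is at most $g/N^2\le36gh^2/\varepsilon$. Set $\mathbf p=\mathbf p'+ih\mathbf q\in\mathcal P_m$.

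We may assume $G(\mathbf p,\varepsilon)>0$. Take $0<\eta<G(\mathbf p,\varepsilon)$ and apply Proposition A.5 with $s=r$. Since $\gamma\ge1/k$ and $p_1\ge1/k$, we obtain $\mathbf x^\pm$ and $\mathbf D$ satisfying (3) and
$$D_2-D_1\ge\frac\eta{2k\varepsilon}-3k\eta.\tag{12}$$
For a distribution $\tilde{\mathbf p}$, write $Q(\tilde{\mathbf p})=\operatorname{reg}_{\tilde{\mathbf p}}(\mathbf x^+)+\operatorname{reg}_{\tilde{\mathbf p}}(\mathbf x^-)$. Then $|\langle\tilde{\mathbf p},\mathbf D\rangle|\le Q(\tilde{\mathbf p})$. Whenever $\mathbf p\pm\mathbf z\in\Delta^k$, (3) gives
$$Q(\mathbf p+\mathbf z)+Q(\mathbf p-\mathbf z)\le4\eta+2\big[2H(\mathbf p)-H(\mathbf p+\mathbf z)-H(\mathbf p-\mathbf z)\big].\tag{13}$$

**Step 2: moving along $\mathbf q$.** Taking $\mathbf z=h\mathbf q$ in (13) gives $2h|\langle\mathbf q,\mathbf D\rangle|\le4\eta+72gh^2/\varepsilon$. That is,
$$|\langle\mathbf q,\mathbf D\rangle|\le\frac{\eta}{4k^2\varepsilon}+288k^2g.\tag{14}$$

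**Step 3: exchanging a tied class with class $m+1$.** Fix $2\le j\le m$. Let $\mathbf T=\mathbf T_{(j,m+1)}$ and $\mathbf z=\mathbf T\mathbf p-\mathbf p$. Then $H(\mathbf p+\mathbf z)=H(\mathbf p)$. Also $\|\mathbf p-\mathbf z-\mathbf p'\|_1\le5ih\le2\sqrt\varepsilon$, so $\mathbf p-\mathbf z\in\Pi$. By (11) and (13),
$$\operatorname{reg}_{\mathbf p}(\mathbf T\mathbf x^+)+\operatorname{reg}_{\mathbf p}(\mathbf T\mathbf x^-)=Q(\mathbf T\mathbf p)\le4\eta+2g .$$
Since $\mathbf T$ fixes $\mathbf x^+-\mathbf x^-$, Lemma A.2 gives $\langle\mathbf p,|\mathbf D-\mathbf T\mathbf D|\rangle\le6\eta+2g$. As $p_j\ge1/k$,
$$|D_j-D_{m+1}|\le k(6\eta+2g).\tag{15}$$

**Step 4: conclusion.** We have the identity
$$D_2-D_1=(D_2-D_{m+1})+\sum_{j=2}^m(D_j-D_{m+1})-m\langle\mathbf q,\mathbf D\rangle .$$
Substituting (12), (14) and (15) yields
$$\frac{\eta}{4k\varepsilon}\le9k^2\eta+290k^3g .$$
Since $9k^2\le1/(8k\varepsilon)$, we get $\eta\le2320k^4\varepsilon g$. Let $\eta\uparrow G(\mathbf p,\varepsilon)$. ∎

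*Proof of Theorem 4.2.* We claim the following for $n=0,\dots,k-r-1$. For all $\varepsilon$ below a threshold depending only on $k$, some $\mathbf p\in\mathcal P_{k-n}$ satisfies
$$G(\mathbf p,\varepsilon)\le k\,(2320k^4)^n\,B\,\varepsilon^{\,2-2^{-n}}.$$

For $n=0$, take $\mathbf p=\mathbf u_k$. Concavity and $H\ge0$ give $G(\mathbf u_k,\varepsilon)\le kB\varepsilon$ for $\varepsilon\le1/k$. The inductive step is Lemma E.1, because
$$\varepsilon\cdot(\sqrt\varepsilon)^{\,2-2^{-n}}=\varepsilon^{\,2-2^{-(n+1)}}.$$

Take $n=k-r-1$ and apply Lemma A.1. This proves the theorem for $\varepsilon$ below the threshold. For larger $\varepsilon$, use $\delta(\varepsilon)\le B$ and enlarge $c_k$. ∎
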